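# Arithmetic Saturation of the Approximation Error: Signed Sums of Bessel Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** For vector-valued functions of $d$ variables that are Bessel potentials of compactly supported densities, uniform approximation by $n$ translates of the kernel with coefficients $\pm1/n$ is considered. For kernels of order $r>2d$, the rate of convergence is determined for each individual function outside an explicit degenerate class. No smoothness of the densities is assumed. The rate is governed by the fractional parts of their integrals and by the mass that a small perturbation can save. For $d\ge2$, every exponent between 1 and 2 occurs, and the order $n^{-2}$ cannot be exceeded, however large $r$ is. With two or more components, a Diophantine obstruction can persist even when the common amplitude is optimized. Applications to densities that change sign are given.

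## 1. Introduction

Let $\beta_r$ be the Bessel potential of order $r$ on $\mathbb R^d$, $\lambda$ a probability density, and
$$f_m=\beta_r*(\tilde\lambda_m\lambda),\qquad |\tilde\lambda_m|\le1,\quad m=1,\dots,k.$$
We consider the approximation scheme
$$f_m(x)\approx\frac1n\sum_{i=1}^n c_{m,i}\,\beta_r(x-t_i),\qquad c_{m,i}\in\{-1,1\},\quad t_i\in\mathbb R^d, \tag{1.1}$$
and denote by $e_n$ its least error in the supremum norm. The scalar scheme goes back to Girosi [1]. Gnecco and Sanguineti bounded its error by $O(n^{-1/2})$ [2], [3, Theorem 3.1]. They also introduced the version in which the components share nodes and amplitude, for kernels on compact domains [3, Theorem 4.7].

Discrepancy methods have since given equal-weight kernel approximations with error $1/n$ up to logarithms [4, 5]. The order $n^{-r/d}$ is available with real coefficients [6], and equal positive weights reach optimal orders for the uniform measure on a sphere [7]. Density theorems for sums with integer coefficients are surveyed in [8]. One-bit quantization attains arbitrary order with infinitely many translates [9], whereas for finite frames its order can depend on the parity of the number of terms [10]. The last observation is the closest precedent we know for the effect studied here.

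These works leave a basic question about (1.1) unanswered: *how fast does it converge for one given function?* The integral of an approximant belongs to $1+(2/n)\mathbb Z$, so it usually differs from that of $f_m$ by about $1/n$. This suggests that $1/n$ is the limit. On $\mathbb R^d$, however, some nodes can be used to spread the defect over a large region. Those nodes must be saved elsewhere, which introduces an error of its own.

We show that the balance between these two effects determines the rate. Let $\omega(\epsilon)$ be the total variation that can be saved by changing the $f_m$ by at most $\epsilon$. Suppose that $d\ge2$, $r>2d$, $\lambda$ has compact support, and some $f_m$ differs from $\pm\beta_r*\lambda$. Then
$$e_n+e_{n+1}\asymp\epsilon_n,\qquad\text{where}\quad \epsilon_n\,\omega(\epsilon_n)=n^{-2}. \tag{1.2}$$
For example, take $f=\beta_r*\lambda_1$, where $\lambda_1$ changes sign, $\|\lambda_1\|_1=1$, and $\lambda=|\lambda_1|$. The error is $o(1/n)$ exactly when the supports of the positive and negative parts of $\lambda_1$ meet. For a smooth density with a nondegenerate sign change, the order is $n^{-2(r+1)/(r+3)}$. Unlike those in [3], our constants are not designed for large $d$ or $k$.

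The constructions borrow iterated rounding from Beck and Fiala [11], the adjustment of nodes by the implicit function theorem from Seymour and Zaslavsky [12], and the dyadic tree of branched transport from Xia [13].

Section 2 fixes notations. Section 3 treats the approximation of scalar measures by integer ones. Section 4 proves (1.2) and its counterpart for $d=1$. Section 5 compares fixed and adjustable amplitudes, and Section 6 computes the rates for some densities that change sign.

## 2. Notations and definitions

Throughout, $d,k,r$ are positive integers with $r>2d$. We let
$$s\triangleq r-d,\qquad \kappa\triangleq\begin{cases}1,&d\ge2,\\ r/(r-1),&d=1.\end{cases}$$
Thus $s\ge2$ and $d/s<1\le\kappa$. Convolution with $\beta_r$ is the operator $(I-\Delta)^{-r/2}$, and
$$\beta_r(t)=c_{d,r}\int_0^\infty\rho^{s-1}e^{-\rho^2}G_\rho(t)\,d\rho,\qquad G_\rho(t)\triangleq e^{-|t|^2/4\rho^2}; \tag{2.1}$$
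see [3, (3.5)]. The kernel is bounded, uniformly continuous, radially decreasing, and integrable.

We fix $R\ge1$ such that $\lambda$ vanishes outside $\{|t|\le R\}$, and let $U\triangleq\{|t|\le R+1\}$. We also fix a smooth function $0\le\chi\le1$, supported in $U$ and equal to 1 on $\{|t|\le R\}$. Up to and including Theorem 4.2, positive constants $c,C$ depend only on $d,k,r,R$. Afterwards they may also depend on the densities. The symbol $\asymp$ denotes two-sided bounds with such constants, and $\Pi_r$ is the space of polynomials of degree at most $r$.

For a finite $\mathbb R^k$-valued measure $\boldsymbol\mu$, we denote by $\|\boldsymbol\mu\|$ its total variation with respect to the maximum norm of $\mathbb R^k$, and we let
$$\|\boldsymbol\mu\|_*\triangleq\max_m\|\beta_r*\mu_m\|_\infty .$$
The same symbols are used for scalar measures. An *integer measure* is a finite integer combination of Dirac measures. A measure is *neutral* if its total mass is zero. A *configuration with $N$ nodes* is a sum $\sum_{i=1}^N\mathbf c_i\delta_{t_i}$ with $\mathbf c_i\in\{-1,1\}^k$. Nodes may be repeated.

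Set $\lambda_m\triangleq\tilde\lambda_m\lambda$ and $\boldsymbol\lambda\triangleq(\lambda_1,\dots,\lambda_k)$, so that $\|\boldsymbol\lambda\|\le1$. The error of (1.1) is
$$e_n\triangleq\inf\{\|\boldsymbol\lambda-\boldsymbol\nu/n\|_*:\ \boldsymbol\nu\text{ is a configuration with }n\text{ nodes}\}.$$
With $I_m\triangleq\int\lambda_m$, the *arithmetic defect* is
$$\theta_n\triangleq\max_m\operatorname{dist}(nI_m,\,n+2\mathbb Z)\in[0,1].$$
One has $\theta_n+\theta_{n+1}\ge\theta_1=\max_m(1-|I_m|)$. Hence $\theta_1=0$ only in the degenerate case in which every $f_m$ equals $\beta_r*\lambda$ or $-\beta_r*\lambda$.

The *saving modulus* is
$$\omega(\epsilon)\triangleq1-\inf\{\|\boldsymbol\mu\|:\ \|\boldsymbol\mu-\boldsymbol\lambda\|_*\le\epsilon\},\qquad\epsilon>0.$$
It is concave and nondecreasing. Taking multiples of $\boldsymbol\lambda$ as competitors gives
$$\min\{1,\epsilon/\beta_r(0)\}\le\omega(\epsilon)\le1. \tag{2.2}$$
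In particular, $\omega(\epsilon)/\epsilon$ is nonincreasing, and there is a unique $\epsilon_n>0$ such that
$$(n\epsilon_n)^\kappa\,n\,\omega(\epsilon_n)=1. \tag{2.3}$$
By (2.2) and monotonicity,
$$n^{-1-1/\kappa}\le\epsilon_n\le C/n,\qquad \epsilon_{n+1}\le\epsilon_n\le4\epsilon_{n+1}. \tag{2.4}$$

We will need two standard properties of $\|\cdot\|_*$. For $\varphi\in C_c^\infty(\mathbb R^d)$, let
$$\mathcal N(\varphi)\triangleq\|\varphi\|_1+\|\nabla^{r-1}\varphi\|_1^{1/2}\|\nabla^{r+1}\varphi\|_1^{1/2}.$$

**Lemma 2.1.** *For every finite signed measure $\sigma$,*
$$\Big|\int\varphi\,d\sigma\Big|\le C\mathcal N(\varphi)\|\sigma\|_*,\qquad \|\chi\sigma\|_*\le C\|\sigma\|_*.$$

*Proof.* With $g=(I-\Delta)^{r/2}\varphi$ one has $\int\varphi\,d\sigma=\int g\,(\beta_r*\sigma)$. Take a Littlewood–Paley decomposition of $g$ (see [14, Chapter 6]). By Bernstein's inequalities, the low-frequency piece has $\mathcal L_1$ norm at most $C\|\varphi\|_1$. The piece at frequency $2^j$ has norm at most
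$$C\min\{2^j\|\nabla^{r-1}\varphi\|_1,\ 2^{-j}\|\nabla^{r+1}\varphi\|_1\}.$$
Summing over $j$ gives the first estimate.

For the second, write $\langle\zeta\rangle=(1+|\zeta|^2)^{1/2}$ and $h_\xi(\zeta)=\langle\zeta\rangle^r\langle\zeta+\xi\rangle^{-r}-1$. The mean value theorem and Peetre's inequality give
$$|\partial^\alpha h_\xi(\zeta)|\le C\langle\xi\rangle^{r+d+3}\langle\zeta\rangle^{-1-|\alpha|},\qquad|\alpha|\le d+1.$$
A dyadic decomposition shows that $h_\xi$ is the multiplier of a convolution kernel $g_\xi$ with $\|g_\xi\|_1\le C\langle\xi\rangle^{r+d+3}$. Since $e^{-i\xi\cdot t}\beta_r=\beta_r+g_\xi*\beta_r$, we get $\|e^{i\xi\cdot t}\sigma\|_*\le C\langle\xi\rangle^{r+d+3}\|\sigma\|_*$. It remains to integrate against the rapidly decreasing Fourier transform of $\chi$. □

If $\varphi_m\in C_c^\infty$ and $\sum_m|\varphi_m|\le1$, then $\|\boldsymbol\mu\|\ge\sum_m\int\varphi_m\,d\mu_m$. Therefore
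$$\omega(\epsilon)\le1-\sum_m\int\varphi_m\lambda_m+C\epsilon\sum_m\mathcal N(\varphi_m). \tag{2.5}$$

## 3. Bounds for the approximation of scalar measures

An *$(\ell,a)$-atom centered at $y$* is a signed measure $\sigma$ that is supported in $B=\{|t-y|\le\ell\}$, annihilates $\Pi_r$, and satisfies
$$\Big|\int g\,d\sigma\Big|\le a\ell\sup_B|\nabla g|$$
for all smooth $g$. Given the first two conditions, the third always holds with $a=\|\sigma\|$.

**Lemma 3.1.** *If $\sigma_i$ are finitely many $(\ell,a)$-atoms with $c\ell$-separated centers, then $\|\sum_i\sigma_i\|_*\le Ca\ell^s$.*

*Proof.* Consider one atom $\sigma$. Apply its defining inequality to $G_\rho(x-\cdot)$, and also to this function minus its Taylor polynomial of degree $r$ at $y$. This gives
$$|G_\rho*\sigma(x)|\le Ca\min\{\ell/\rho,(\ell/\rho)^{r+1}\}\,e^{-\operatorname{dist}(x,B)^2/8\rho^2}.$$
Insert this in (2.1). As $1<s<r+1$, the result is at most $Ca\ell^s$ for every $x$. For $|x-y|\ge2\ell$, the second term of the minimum gives $Ca\ell^{r+1}|x-y|^{-d-1}$. Thus
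$$|\beta_r*\sigma(x)|\le Ca\ell^s(1+|x-y|/\ell)^{-d-1},$$
and these bounds can be summed over separated centers. □

The next lemma imitates a neutral measure by pairs of opposite unit masses.

**Lemma 3.2.** *Let $\sigma$ be a neutral measure supported in a ball of radius $\ell$. There is a neutral integer measure $\nu$, with $\|\nu\|\le C(1+\|\sigma\|)$, such that $\sigma-\nu$ is an $(\ell,C\|\sigma\|)$-atom on that ball.*

*Proof.* We may assume that $\sigma\ne0$ and that the ball is the unit ball. Fix points $y_1,\dots,y_J$ with $|y_j|\le1/2$, such that no nonzero element of $\Pi_r$ vanishes at all of them. Let $W$ be the space of linear functionals on $\Pi_r$ that vanish on constants, with the norm dual to the supremum norm on the ball. Define $F:(\mathbb R^d)^J\to W$ by
$$F(u)(P)\triangleq\sum_j\big(P(y_j+u_j)-P(y_j)\big).$$
A polynomial annihilated by the range of $F'(0)$ has zero gradient at every $y_j$, so it is constant. Hence $F'(0)$ is onto. By the implicit function theorem, there is $a_0>0$ such that every $w\in W$ with $\|w\|\le a_0$ equals $F(u)$ for some $u$ with $|u|\le C\|w\|\le1/2$.

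Let $N=\lceil\|\sigma\|/a_0\rceil$, apply this to the functional defined by $\sigma/N$, and set $\nu=N\sum_j(\delta_{y_j+u_j}-\delta_{y_j})$. Then $\sigma-\nu$ annihilates $\Pi_r$, $\|\nu\|\le2JN$, and
$$\Big|\int g\,d\nu\Big|\le N\sum_j|u_j|\sup|\nabla g|\le C\|\sigma\|\sup|\nabla g|.\qquad\square$$

When the total mass is an integer, the number of extra nodes needed does not depend on that mass.

**Proposition 3.3.** *Let $\mu\ge0$ be a measure on $U$ with integer total mass, and let $\eta>0$. There is an integer measure $\nu$ with the same total mass such that*
$$\|\mu-\nu\|_*\le C\eta,\qquad\|\nu\|\le\|\mu\|+C(1+\eta^{-d/s}).$$

*Proof.* By uniform continuity of $\beta_r$, at the cost of an error $\eta$ we may assume that $\mu$ has finite support. Write it as a nonnegative integer measure plus $\sum_ix_i\delta_{t_i}$, with distinct $t_i$ and $x_i\in[0,1]$. Call $x_i$ fractional if $0<x_i<1$.

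Subdivide dyadically a fixed half-open cube containing $U$. Let $J\ge0$ be the least integer with $2^{-Js}\le\eta$, and let $D=\dim\Pi_r$. Start from a generation finer than $J$ in which each cube contains at most one $t_i$, and move through the coarser generations, ending with generation $J$.

Whenever a cube contains more than $D$ fractional weights, some nonzero change of these weights annihilates $\Pi_r$. Move in that direction until a weight reaches 0 or 1, and repeat until at most $D$ fractional weights remain. When a cube of generation $j$ is reached, it contains at most $2^dD$ fractional weights. Its total change is therefore a $(C2^{-j},C)$-atom. By Lemma 3.1, the error over all generations is at most $C\sum_{j\ge J}2^{-js}\le C\eta$.

Positivity and total mass have been preserved. We are left with a nonnegative integer measure of mass at most $\|\mu\|$, plus a measure $\rho_i\ge0$ of mass at most $D$ in each cube $Q_i$ of generation $J$. Number these $N=2^{Jd}$ cubes so that consecutive ones are adjacent, and let $y_i$ be their centers. Let $b_i$ be the fractional part of $\sum_{j\le i}\|\rho_j\|$, so that $b_0=b_N=0$. Put
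$$z_i=\|\rho_i\|+b_{i-1}-b_i\in\mathbb Z,\qquad \sigma_i=\rho_i+b_{i-1}\delta_{y_{i-1}}-(b_i+z_i)\delta_{y_i}.$$
Then $\sum_i\rho_i=\sum_iz_i\delta_{y_i}+\sum_i\sigma_i$, and $|z_i|\le C$. Each $\sigma_i$ is neutral, has norm at most $C$, and is supported within $C2^{-J}$ of $y_i$.

Replace each $\sigma_i$ by the integer measure of Lemma 3.2. Altogether this last stage uses at most $CN\le C(1+\eta^{-d/s})$ nodes, and its error is at most $C\eta$ by Lemma 3.1. □

A fractional total mass cannot be removed, but its effect can be spread out.

**Proposition 3.4.** *For $0\le a\le1$ and $\eta>0$, there is a neutral integer measure $\nu$ such that*
$$\|a\delta_0-\nu\|_*\le C\eta,\qquad\|\nu\|\le C(a/\eta)^\kappa.$$

*Proof.* If $a\le\eta$, take $\nu=0$. Otherwise, we use the fact that a measure on a translate of $\mathbb Z^d$, with masses in $[0,\eta]$, has $\|\cdot\|_*$ norm at most $C\eta$.

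Let $d\ge2$, and let $H$ be the least integer with $2^{Hd}\ge a/\eta$. Consider the cube of side $2^H$ centered at 0. For a dyadic subcube $Q$ of side $2^j$, $0\le j<H$, let $y_Q$ be its center and $y'_Q$ the center of its parent. With $a_j=a2^{(j-H)d}\le\min\{1,\eta2^{jd}\}$, telescoping gives
$$a\delta_0=a_0\sum_{\operatorname{side}Q=1}\delta_{y_Q}+\sum_{j=0}^{H-1}\ \sum_{\operatorname{side}Q=2^j}a_j(\delta_{y'_Q}-\delta_{y_Q}).$$
The first term has $\|\cdot\|_*$ norm at most $C\eta$.

Fix $b$ with $d/s<b<1$. Cut each segment $[y'_Q,y_Q]$ of level $j$ into $\lceil2^{j(1+b)}\rceil$ equal steps, of length $\ell_j\le C2^{-jb}$. For each step $[u,v]$, apply Lemma 3.2 to $a_j(\delta_u-\delta_v)$ on the ball of radius $\ell_j$ about the midpoint. Let $\nu$ be the sum of the resulting integer measures.

Each segment joins a vertex of $Q$ to its center, so the midpoints of level $j$ are $c\ell_j$-separated. By Lemma 3.1, the error of these replacements is at most
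$$C\sum_ja_j\ell_j^s\le C\eta\sum_j2^{j(d-bs)}\le C\eta.$$
Since $1+b<d$,
$$\|\nu\|\le C\sum_j2^{(H-j)d+j(1+b)}\le C2^{Hd}\le Ca/\eta.$$

For $d=1$, let $A=\lceil a/\eta\rceil$ and use instead
$$a\delta_0=\frac aA\sum_{i=1}^A\delta_i+\sum_{i=0}^{A-1}a\Big(1-\frac iA\Big)(\delta_i-\delta_{i+1}).$$
Cut each unit segment into $\lceil A^{1/s}\rceil$ steps and proceed as before. The error is at most $Ca/A\le C\eta$, and $\|\nu\|\le CA^{1+1/s}=CA^\kappa$. □

The exponent $\kappa$ cannot be lowered.

**Proposition 3.5.** *Let $\sigma$ be a finite signed measure whose restriction to $\mathbb R^d\setminus U$ is carried by at most $M$ points. Then*
$$|\sigma(\mathbb R^d)|\le C(1+M)\|\sigma\|_*. \tag{3.1}$$
*If that restriction is an integer measure, then*
$$\min\{1,|\sigma(\mathbb R^d)|\}\le C(1+M)^{1/\kappa}\|\sigma\|_*. \tag{3.2}$$

*Proof.* Take the unit neighborhood of the union of $U$ and the $M$ points, and mollify its indicator at scale 1. The resulting $\varphi$ equals 1 on the support of $\sigma$ and satisfies $\mathcal N(\varphi)\le C(1+M)$. Lemma 2.1 gives (3.1), and hence (3.2) for $d\ge2$.

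For $d=1$, put $\ell=(1+M)^{-1/r}$ and $L=(1+M)\ell=\ell^{1-r}$. Cut $\mathbb R\setminus U$ into intervals of length $L$. Each contains an open gap of length $\ell$ that is free of the $M$ points. For each gap, take a smooth step rising from 0 to 1 across it, at scale $\ell$.

The differences of consecutive steps form a partition of unity $\{\varphi_j\}$ with
$$\mathcal N(\varphi_j)\le C(L+\ell^{1-r})\le CL.$$
One of them, $\varphi_0$, equals 1 on $U$. The others vanish on $U$ and equal 0 or 1 at the $M$ points, so their integrals against $\sigma$ are integers. Either one of these integers is nonzero, or $\int\varphi_0\,d\sigma=\sigma(\mathbb R)$. In both cases Lemma 2.1 gives (3.2), since $L=(1+M)^{1/\kappa}$. □

*Remark 3.6.* By Propositions 3.4 and 3.5, the least number of signed translates of $\beta_r$ whose sum is uniformly within $\eta$ of $\beta_r/2$ has order $\eta^{-\kappa}$ as $\eta\to0$.

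## 4. The rate of approximation of a given vector-valued function

We first combine the two scalar constructions.

**Proposition 4.1.** *Let $\boldsymbol\mu$ be an $\mathbb R^k$-valued measure on $U$. Let $\mathbf z\in\mathbb Z^k$ have entries of equal parity, and suppose that $\theta\triangleq\max_m|\mu_m(U)-z_m|\le1$. For every $\eta>0$ there is a configuration $\boldsymbol\nu$ with $N\equiv z_1\pmod2$ nodes such that*
$$\|\boldsymbol\mu-\boldsymbol\nu\|_*\le C\eta,\qquad N\le\|\boldsymbol\mu\|+C\big(1+\eta^{-d/s}+(\theta/\eta)^\kappa\big).$$

*Proof.* Write $\boldsymbol\mu=\mathbf g\,|\boldsymbol\mu|$, where $|\boldsymbol\mu|$ is the variation measure and $|g_m|\le1$. For $\mathbf c\in\{-1,1\}^k$, let
$$\mu_{\mathbf c}=\prod_m\frac{1+c_mg_m}2\,|\boldsymbol\mu|.$$
These measures are nonnegative, $\sum_{\mathbf c}\mathbf c\,\mu_{\mathbf c}=\boldsymbol\mu$, and $\sum_{\mathbf c}\|\mu_{\mathbf c}\|=\|\boldsymbol\mu\|$. Similarly, $\boldsymbol\mu(U)-\mathbf z=\sum_{\mathbf c}b_{\mathbf c}\mathbf c$ with $0\le b_{\mathbf c}\le\theta$.

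Choose $a_{\mathbf c}\in[0,1)$ so that $\mu_{\mathbf c}+a_{\mathbf c}\delta_0$ has integer mass. Then
$$\boldsymbol\mu=\sum_{\mathbf c}\mathbf c\,(\mu_{\mathbf c}+a_{\mathbf c}\delta_0)+\sum_{\mathbf c}\mathbf c\,b_{\mathbf c}\delta_0+\mathbf z'\delta_0,$$
where $\max_m|z'_m|\le2^k+1$. Comparing total masses shows that $\mathbf z'$ has integer entries of equal parity. It is therefore a sum of at most $2^k+1$ sign vectors.

Apply Proposition 3.3 to each term of the first sum and Proposition 3.4 to each term of the second. This gives a configuration satisfying both bounds. Its total mass is $\mathbf z$, so $N\equiv z_1\pmod 2$. □

The following theorem is the principal result.

**Theorem 4.2.** *For every $\boldsymbol\lambda$ as in Section 2 and every positive integer $n$,*
$$c\,\theta_n\epsilon_n\le e_n\le C\epsilon_n,$$
*where $\epsilon_n$ is defined by (2.3). Consequently, $c\,\theta_1\epsilon_n\le e_n+e_{n+1}\le C\epsilon_n$.*

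*Proof.* Given $\epsilon>0$, choose $\boldsymbol\mu$ with $\|\boldsymbol\mu-\boldsymbol\lambda\|_*\le\epsilon$ and $\|\boldsymbol\mu\|\le1-\omega(\epsilon)/2$. By Lemma 2.1, $\|\chi\boldsymbol\mu-\boldsymbol\lambda\|_*\le C\epsilon$, and the total masses of $\chi\boldsymbol\mu$ and $\boldsymbol\lambda$ differ by at most $C\epsilon$.

Apply Proposition 4.1 to $n\chi\boldsymbol\mu$ with $\eta=n\epsilon$, taking for $\mathbf z$ a point of $(n+2\mathbb Z)^k$ nearest to its total mass. Then $\theta\le\min\{1,\theta_n+C\eta\}$. The configuration obtained has $N\le n$ nodes, provided that
$$n\,\omega(\epsilon)\ge C_0\Big(1+(n\epsilon)^{-d/s}+\Big(\frac{\theta_n}{n\epsilon}\Big)^\kappa\Big) \tag{4.1}$$
for a suitable constant $C_0\ge1$. Since $n-N$ is even, it can be completed to $n$ nodes by pairs that cancel. Hence (4.1) implies $e_n\le C\epsilon$.

As $d/s<\kappa$, the right-hand side of (4.1) is at most $3C_0\max\{1,(n\epsilon)^{-\kappa}\}$. By (2.2), condition (4.1) holds for $n\ge3C_0$ when $\epsilon$ is a large constant multiple of $1/n$. Together with $e_n\le2\beta_r(0)$, this gives $e_n\le C/n$ for all $n$, which proves the upper bound if $3C_0n\epsilon_n\ge1$. Otherwise, (2.3) shows that (4.1) holds with $\epsilon=3C_0\epsilon_n$.

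For the lower bound, let $\boldsymbol\nu$ be a configuration with $n$ nodes and let $e=\|\boldsymbol\lambda-\boldsymbol\nu/n\|_*$. We may assume $e\le\epsilon_n$. Let $M$ be the number of nodes outside $U$. The measure $\chi\boldsymbol\nu/n$ has total variation at most $1-M/n$, and by Lemma 2.1 it is within $C\epsilon_n$ of $\boldsymbol\lambda$. Therefore
$$M\le n\,\omega(C\epsilon_n)\le Cn\,\omega(\epsilon_n)=C(n\epsilon_n)^{-\kappa}.$$
By (2.4), the same bound holds for $1+M$.

Each $\nu_m(\mathbb R^d)$ belongs to $n+2\mathbb Z$. So, for some $m$, the measure $\sigma=n\lambda_m-\nu_m$ satisfies $|\sigma(\mathbb R^d)|\ge\theta_n$. Now (3.2) gives
$$\theta_n\le C(1+M)^{1/\kappa}\,ne\le Ce/\epsilon_n.$$
The last assertion follows from $\theta_n+\theta_{n+1}\ge\theta_1$ and (2.4). □

If some $I_m$ is irrational, equidistribution shows that $e_n\ge cu\,\epsilon_n$ on a set of integers of density $1-u$, for each $0<u<1$.

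Call a point $t$ *rigid* if, on some neighborhood of $t$, one of the functions $\tilde\lambda_m$ equals $\lambda$-almost everywhere the constant $1$ or the constant $-1$. Points outside the support of $\lambda$ are rigid. Let $Z$ be the set of points that are not rigid. For $k=1$ and $\lambda=|\lambda_1|$, one has
$$Z=\operatorname{supp}\lambda_1^+\cap\operatorname{supp}\lambda_1^-.$$

**Corollary 4.3.** *Suppose that $\theta_1>0$.*

(i) *One has $e_n=o(1/n)$ if and only if $Z\ne\emptyset$.*

(ii) *For $0\le\gamma\le1$, one has $e_n=O(n^{-(\kappa+1)/(\kappa+\gamma)})$ if and only if $\liminf_{\epsilon\to0}\omega(\epsilon)/\epsilon^\gamma>0$.*

(iii) *The relation $e_n=o(n^{-1-1/\kappa})$ never holds, and $e_n=O(n^{-1-1/\kappa})$ holds if and only if $\|\boldsymbol\lambda\|<1$.*

*Proof.* By (2.3),
$$n^{\kappa+1}\epsilon_n^{\kappa+\gamma}=\epsilon_n^\gamma/\omega(\epsilon_n). \tag{4.2}$$
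Together with Theorem 4.2 and (2.4), this proves (ii) and the first part of (iii).

Clearly $\omega\ge1-\|\boldsymbol\lambda\|$. Choosing the $\varphi_m$ in (2.5) so that they nearly attain the total variation of $\boldsymbol\lambda$ gives $\omega(0+)=1-\|\boldsymbol\lambda\|$. The rest of (iii) is then the case $\gamma=0$ of (ii).

By (4.2) with $\gamma=1$, assertion (i) amounts to the following: $\omega(\epsilon)/\epsilon$ is bounded if and only if $Z=\emptyset$. If every point is rigid, a smooth partition of unity gives functions $\varphi_m\in C_c^\infty$ with $\sum_m|\varphi_m|\le1$ and $\sum_m\int\varphi_m\lambda_m=1$. Then (2.5) yields $\omega(\epsilon)\le C\epsilon$.

For the converse we construct a dual certificate, as in the source conditions of convex regularization [15]. Suppose that $\omega(\epsilon)\le A\epsilon$ for all $\epsilon$. The seminorm
$$p(\boldsymbol\sigma)=\inf_{\boldsymbol\mu}\big(\|\boldsymbol\mu\|+A\|\boldsymbol\sigma-\boldsymbol\mu\|_*\big)$$
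satisfies $p(\boldsymbol\lambda)\ge1$. By the Hahn–Banach theorem, there is a linear functional $L$ with $|L|\le p$ and $L(\boldsymbol\lambda)\ge1$.

Set $\varphi_m(t)=L(\mathbf u_m\delta_t)$, where $\mathbf u_m$ is the $m$th coordinate vector. Since $|L|\le\|\cdot\|$, we have $\sum_m|\varphi_m|\le1$. Since $|L|\le A\|\cdot\|_*$, the $\varphi_m$ are continuous, and approximation by discrete measures gives $L(\boldsymbol\lambda)=\sum_m\int\varphi_m\lambda_m$.

It follows that $\sum_m\varphi_m\tilde\lambda_m=1$ holds $\lambda$-almost everywhere. Hence $\sum_m|\varphi_m|=1$ on the support of $\lambda$, and $\tilde\lambda_m=\operatorname{sgn}\varphi_m$ holds $\lambda$-almost everywhere on $\{\varphi_m\ne0\}$. By continuity, every point is rigid. □

Thus the saturation order of (1.1) is $n^{-2}$ for $d\ge2$, and $n^{-2+1/r}$ for $d=1$.

## 5. Comparison between fixed and adjustable amplitudes

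The smoothness of the kernel imposes a second, classical limitation. We include the usual argument for completeness.

**Lemma 5.1.** *If $\lambda_m\ne0$, then $\|\lambda_m-\mu\|_*\ge cn^{-r/d}$ for every signed measure $\mu$ carried by at most $n$ points.*

*Proof.* It suffices to consider large $n$. Fix a smooth nonzero function $0\le\psi\le1$ supported in the open unit cube. Let $\psi_Q$ be its copies on the cubes of a grid of side $\ell=(u/n)^{1/d}$. As $\ell\to0$,
$$\sum_Q\Big|\int\psi_Q\lambda_m\Big|\longrightarrow\|\psi\|_1\|\lambda_m\|_1,$$
as one sees by approximating $\lambda_m$ with continuous functions.

The cubes having a node in their interior have total volume at most $u$. For a small fixed $u$, they contribute at most half of this limit. Sum $\pm\psi_Q$, with suitable signs, over the other cubes that meet $U$. This gives $\varphi$ with $\int\varphi\,d\mu=0$, $\int\varphi\lambda_m\ge c$, and $\mathcal N(\varphi)\le C\ell^{-r}$. Now apply Lemma 2.1. □

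When the amplitude is larger than necessary, the two limitations together give the order of the error for every single $n$.

**Theorem 5.2.** *If $0<\|\boldsymbol\lambda\|<1$, then*
$$e_n\asymp n^{-r/d}+\theta_n\,n^{-1-1/\kappa}.$$

*Proof.* The lower bound follows from Lemma 5.1, Theorem 4.2, and (2.4). Since $\omega\ge1-\|\boldsymbol\lambda\|>0$, condition (4.1) holds for large $n$ when $\epsilon$ is a large constant multiple of the right-hand side. □

*Remark 5.3.* The proof of Lemma 5.1 needs only $r>d$. For $d<r<2d$ and $0<\|\boldsymbol\lambda\|<1$, it contradicts the upper bound of Theorem 4.2. So our assumption on $r$ is necessary, except possibly for the borderline case $r=2d$, which we have not treated.

One may try to remove the arithmetic term by tuning the amplitude. Let
$$\hat e_n\triangleq\inf\{\|\boldsymbol\lambda-a\boldsymbol\nu\|_*:\ a>0,\ \boldsymbol\nu\text{ is a configuration with at most }n\text{ nodes}\}.$$
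For $k=1$ this succeeds. For large $n$, choose $a\asymp1/n$ with $a\ge2/n$ and $I_1/a\in\mathbb Z$. Proposition 4.1 with $\theta=0$ then gives $\hat e_n=O(n^{-r/d})$.

For several components it need not succeed. Recall that $(\alpha_2,\dots,\alpha_k)$ is *badly approximable* if $\max_m\operatorname{dist}(q\alpha_m,\mathbb Z)\ge cq^{-1/(k-1)}$ for all positive integers $q$. Such vectors exist for every $k\ge2$ [16].

**Theorem 5.4.** *Let $d,k\ge2$ and $I_1\ne0$, and suppose that $(I_2/I_1,\dots,I_k/I_1)$ is badly approximable. Then*
$$\hat e_n\asymp n^{-r/d}+n^{-2-1/(k-1)}.$$

*Proof.* Let $e=\|\boldsymbol\lambda-a\boldsymbol\nu\|_*$ and $z_m=\nu_m(\mathbb R^d)$, so that $|z_m|\le n$. By (3.1), $|I_m-az_m|\le Cne$. If $z_1=0$, then $e\ge c/n$. Otherwise,
$$cn^{-1/(k-1)}\le\max_m|z_1I_m-z_mI_1|\le Cn^2e.$$
With Lemma 5.1, this proves the lower bound.

For large $n$, Dirichlet's theorem [16] gives an integer $1\le q\le|I_1|n/4$ such that
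$$\max_m\operatorname{dist}(qI_m/I_1,\mathbb Z)\le Cn^{-1/(k-1)}.$$
Bad approximability forces $q\ge cn$. Put $a=|I_1|/(2q)$. Then $\|\boldsymbol\lambda/a\|\le n/2$, and the total mass of $\boldsymbol\lambda/a$ is within $Cn^{-1/(k-1)}$ of $2\mathbb Z^k$.

Apply Proposition 4.1 to $\boldsymbol\lambda/a$, with $\eta$ a large constant multiple of $n^{-s/d}+n^{-1-1/(k-1)}$. At most $n$ nodes are used, and the error is at most $Ca\eta\le C\eta/n$. □

## 6. Application to densities that change sign

We compute $\omega$ in two cases with $\|\boldsymbol\lambda\|=1$. The first is the scalar scheme of [1–3] for a smooth density.

**Proposition 6.1.** *Let $k=1$, $\lambda_1\in C_c^1(\mathbb R^d)$, $\|\lambda_1\|_1=1$, and $\lambda=|\lambda_1|$. Suppose that $Z\ne\emptyset$ and that $\nabla\lambda_1\ne0$ on $Z$. Then $\omega(\epsilon)\asymp\epsilon^{2/(r+1)}$ as $\epsilon\to0$. In particular, for $d\ge2$,*
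$$e_n+e_{n+1}\asymp n^{-2(r+1)/(r+3)}.$$

*Proof.* The set $Z$ is a compact $C^1$ hypersurface. It has an open neighborhood $V$ in which it is the whole zero set of $\lambda_1$. Take $\chi_0\in C_c^\infty(V)$ with $0\le\chi_0\le1$ and $\chi_0=1$ near $Z$. Take also $\varphi^0\in C_c^\infty$ with $|\varphi^0|\le1$, equal to $\pm1$ on the two disjoint compact sets $\operatorname{supp}\lambda_1^\pm\cap\operatorname{supp}(1-\chi_0)$.

For small $w$, let $S_w$ be a mollification of $\operatorname{sgn}\lambda_1$ at scale $w$, and set $\varphi=\chi_0S_w+(1-\chi_0)\varphi^0$. Then $\varphi\lambda_1=|\lambda_1|$ outside the $w$-neighborhood of $Z$. That neighborhood has volume at most $Cw$, and $|\lambda_1|\le Cw$ on it. Moreover, $\|\nabla^j\varphi\|_1\le Cw^{1-j}$ for $j=r\pm1$. So (2.5) gives
$$\omega(\epsilon)\le C(w^2+\epsilon w^{1-r}),$$
and we take $w=\epsilon^{1/(r+1)}$.

For the reverse bound, let $E=\{|y|\le1,\ |y_1|\ge1/2\}$. Let $h$ be the component of $\operatorname{sgn}y_1$ orthogonal to $\Pi_r$ in $\mathcal L_2(E)$, extended by zero. It is bounded, and $\int h\operatorname{sgn}y_1>0$.

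For $z\in Z$, put $h_z(t)=c\,w\,h(O_z(t-z)/w)$, where the orthogonal map $O_z$ sends $\nabla\lambda_1(z)$ to the positive first axis. For small $c$ and $w$, uniformly in $z$, the function $\lambda_1$ has the sign of $y_1$ and modulus at least $|h_z|$ on the support of $h_z$. Subtracting $h_z$ therefore lowers the total variation by a constant multiple of $w^{d+1}$.

Do this at $\asymp w^{1-d}$ points of $Z$ that are $2w$-separated. The saving is at least $cw^2$, and by Lemma 3.1 the error is at most $Cw^{d+1+s}=Cw^{r+1}$. The rate follows from Theorem 4.2. □

In the second case, the components change sign across different hyperplanes.

**Proposition 6.2.** *Let $k\le d$, $b>-k$, and $t'=(t_1,\dots,t_k)$. Let $\lambda$ be proportional to $|t'|^b$ on a box having the origin in its interior, and zero elsewhere. Let $\tilde\lambda_m(t)=\operatorname{sgn}t_m$. Then $\omega(\epsilon)\asymp\epsilon^{(k+b)/(r+b)}$ as $\epsilon\to0$. In particular, for $d\ge2$,*
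$$e_n+e_{n+1}\asymp n^{-2(r+b)/(r+k+2b)}.$$

*Proof.* Take a smooth partition of unity $\psi_1,\dots,\psi_k$ on $\mathbb R^k\setminus\{0\}$, homogeneous of degree zero, with $\psi_m$ vanishing near $\{t_m=0\}$. Let $0\le\zeta\le1$ be smooth, equal to 0 on $[0,1/2]$ and to 1 on $[1,\infty)$. Put
$$\varphi_m(t)=\chi(t)\,\zeta(|t'|/w)\,\psi_m(t')\operatorname{sgn}t_m.$$
Since $r-1>k$, one has $\|\nabla^j\varphi_m\|_1\le Cw^{k-j}$ for $j=r\pm1$. By (2.5),
$$\omega(\epsilon)\le C(w^{k+b}+\epsilon w^{k-r}),$$
and we take $w=\epsilon^{1/(r+b)}$.

For the reverse bound, work in $\mathcal L_2([-1,1]^d,|t'|^b\,dt)$. The constant 1 is not of the form $\sum_mP_m\operatorname{sgn}t_m$ with $P_m\in\Pi_r$, because two opposite orthants would give $\sum_mP_m=1$ and $\sum_mP_m=-1$. Let $h$ be a positive multiple of the component of 1 orthogonal to all such functions, scaled so that $|h|\le1$. Then $\int h\,|t'|^b>0$.

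Place rescaled copies of $h$ on $\asymp w^{k-d}$ disjoint cubes of side $2w$ that lie in the box and are centered on $\{t'=0\}$. Call their sum $h_w$. The measure $(1-h_w)\boldsymbol\lambda$ has total variation at most $1-cw^{k+b}$. On each cube, $h_w\lambda_m$ is a $(Cw,Cw^{d+b})$-atom. Lemma 3.1 gives $\|h_w\boldsymbol\lambda\|_*\le Cw^{r+b}$, and Theorem 4.2 gives the rate. □

For $d\ge2$, the exponent in Proposition 6.2 takes every value in $(1,2)$ as $b$ varies. The endpoints occur when $Z=\emptyset$ and when $\|\boldsymbol\lambda\|<1$.

The case $b=0$ shows how the number of components enters. Each component approximated separately has order $n^{-2r/(r+1)}$, whereas simultaneous approximation has order $n^{-2r/(r+k)}$. With shared nodes, mass can be saved efficiently only near points where all the components change sign. If two components change sign only across disjoint hyperplanes, there are no such points, and the order falls to $1/n$.
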